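# Three Buffers Suffice for Byzantine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byzantine learning studies distributed training in which some workers fail or attack. Buffered asynchronous SGD (BASGD) uses a mapping table to average the messages of $m$ workers into $B$ buffers, and updates the model from these averages alone. Its guarantees need most buffers to be clean, so $r$ Byzantine workers require $B>2r$. We ask how many buffers are needed if the table is redrawn in each iteration and hidden from the workers. The answer is three. Our method, BASGD with tracing (BASGDt), tolerates any fixed Byzantine fraction below one half, although every buffer holds a constant fraction of the workers and may be contaminated by unbounded messages. If loyal messages have norm at most $D$ and lie within $\nu$ of their mean, its total squared error over $T$ iterations is $O(Tr^2\nu^2/m^2+r^2D^2\log m)$. The first term is unavoidable even for a server that sees every message. For large buffers, the second is optimal up to the logarithm. With two large buffers, or with a public table, an attacker can suppress all useful information for $e^{\Omega(r)}$ iterations.

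**Keywords:** Byzantine learning, buffer, mapping table, traitor tracing, stochastic gradient descent

## 1. Introduction

In federated and cluster-based learning, a server trains a model from messages sent by workers that it cannot fully trust. Most defenses examine these messages individually. Some apply a robust aggregation rule in each iteration (Blanchard et al., 2017; Yin et al., 2018). Others follow the history of each worker and remove those that deviate (Alistarh et al., 2018). Suppose that $r$ of $m$ workers are Byzantine and that loyal messages lie within $\nu$ of their mean. With full access to the messages, the optimal squared error per iteration has order $r^2\nu^2/m^2$ (Farhadkhani et al., 2022).

A second family of defenses uses only averages over groups of workers. This saves server memory and suits systems in which individual messages should not be examined. BASGD (Yang and Li, 2020) belongs to this family, as do median of means (Chen et al., 2017), bucketing (Karimireddy et al., 2022) and clustered secure aggregation (Velicheti et al., 2021). Their guarantees require most groups to contain no Byzantine worker. Hence they need more than $2r$ groups, and the groups have constant size when $r$ is proportional to $m$. Group-testing methods use overlapping groups, but also depend on finding clean ones (Xhemrishi et al., 2023; Martínez-Luaña et al., 2026). Pejó and Biczók (2023) score workers from aggregated updates across rounds, without a worst-case guarantee.

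BASGD also contains a *mapping table*, which assigns workers to buffers. Yang and Li introduced it to handle stragglers, and observed that the server can change it without telling the workers. This suggests a question. *If the server keeps changing the table and keeps it secret, how many buffers does it need?*

This paper answers the question as follows.

- **Three buffers suffice.** BASGDt tolerates any fixed Byzantine fraction below one half with three large buffers, or with four buffers of equal expected size. It reaches the same error floor, up to a constant, as a server that sees every message. We know of no earlier guarantee from buffer averages alone when every buffer may contain arbitrary messages.
- **The cost is quadratic.** The additional cumulative error is $O(r^2D^2\log m)$, independently of $T$. Every server with large buffers pays $\Omega(D^2\min\{T,r^2\})$.
- **Both secrecy and the third buffer are necessary.** Without either one, a server with large buffers can be made to do no better than outputting zero for $e^{\Omega(r)}$ iterations.

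Our method borrows from traitor tracing. Accumulating scores under randomly biased assignments is due to Tardos (2008). Removing users as their scores cross a threshold appears in Laarhoven et al. (2013) and Steinke and Ullman (2015). In our setting, these codes would need some buffers with only $O(m/r)$ workers, so that a buffer can miss the whole coalition. The new ingredient is a score that works with large buffers only.

## 2. Preliminary

### 2.1 Buffered Learning Framework

There are $m$ workers and one server, which holds a parameter $w^t\in\mathbb R^d$. At the start of iteration $t\in\{0,\dots,T-1\}$, the server draws a table $\beta:[m]\to[B]$. The first message $x_j^t\in\mathbb R^d$ of worker $j$ in this iteration goes to buffer $\beta_j$, unless $j$ has been evicted. Every message is answered immediately with the current parameter, so workers never wait and messages may be stale.

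The iteration closes by a rule that depends only on who has reported and when. Let $\mathcal A_t$ be the set of workers whose messages were stored. The server learns $\mathcal A_t$ and, for each buffer $b$, its count $N_b$ and average $h_b$. It learns nothing else about the messages.

### 2.2 Byzantine Worker

A fixed, unknown set $\mathcal R$ of at most $r\ge1$ workers is Byzantine, and the other workers are loyal. The attacker knows all loyal messages, the set $\mathcal A_t$, and everything the server did in earlier iterations. It may send arbitrary real vectors.

The table is *secret* if the randomness used to draw it is independent of the past, of $\mathcal A_t$ and of the current messages, taken jointly. It is *public* if the attacker sees it before sending.

Let $\mu^t$ be the mean of the loyal messages in iteration $t$, and let $G^t$ be the server's estimate. We study the cumulative error
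$$\mathcal E_T=\sum_{t=0}^{T-1}\|G^t-\mu^t\|^2 .$$

## 3. BASGD with Tracing

When every buffer is contaminated, no aggregation function can recover $\mu^t$ within that iteration. BASGDt therefore updates with the clipped overall mean, and uses the disagreement between buffers to collect evidence against individual workers. Algorithm 1 gives the procedure. The parameters $K$ and $\Theta$ are fixed in Section 4.

> **Algorithm 1: BASGDt (server)**
>
> Set $S_j\leftarrow0$ for all workers. For $t=0,\dots,T-1$:
>
> 1. Empty the buffers and draw a secret table according to the score rule.
> 2. Collect messages until the iteration closes.
> 3. Compute $N=\sum_bN_b$ and $\bar x=\frac1N\sum_bN_bh_b$.
> 4. Let $G^t$ be the projection of $\bar x$ onto the ball of radius $D$. Set $w^{t+1}\leftarrow w^t-\eta G^t$.
> 5. Compute $H_b=\dfrac{\sqrt r\,N_b(h_b-\bar x)}{KN(D+\|\bar x\|)}$ for each buffer, with $H_b=0$ if it is empty.
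> 6. For each $j\in\mathcal A_t$, compute the score $Z_j$ and add it to $S_j$. Evict $j$ if $S_j>\Theta$.

### 3.1 Buffer

For $j\in\mathcal A_t$, define
$$y_j=\frac{\sqrt r\,(x_j^t-\bar x)}{KN(D+\|\bar x\|)}.\tag{1}$$
The server never sees these vectors. They sum to zero, they do not depend on the current table, and $H_b=\sum_{j:\beta_j=b}y_j$. Thus the buffers reveal the sums over a random partition of a fixed family of vectors.

### 3.2 Score Rule

A *score rule* specifies how the table is drawn, and how $Z_j$ is computed from this randomness and $H_1,\dots,H_B$.

**Definition 1 (Tracing rule).** Let $0<c_0\le1\le C_0$. A score rule is *$(c_0,C_0)$-tracing* if the following hold for every finite family $(y_j)$ with sum zero, where $Q=\sum_j\|y_j\|^2$:

(a) $(1-4Q)\|y_j\|^2\le\mathbb EZ_j\le\|y_j\|^2$;

(b) $\sum_j\mathbb EZ_j\ge c_0\min\{1,Q\}$;

(c) $|Z_j|\le C_0$ and $\mathbb EZ_j^2\le C_0^2Q^2$.

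Property (a) says that the score estimates each worker's squared deviation when all deviations are small. Property (b) says that an arbitrarily large attack still leaves a constant amount of evidence, even though scores are bounded.

**Definition 2 (Sign rule, $B=4$).** Index the buffers by pairs of signs. Give each worker an independent uniform pair $(\sigma_j,\sigma_j')$. Form $Y=\sum_j\sigma_jy_j$ and $Y'=\sum_j\sigma_j'y_j$, which are signed sums of the $H_b$. With $\psi(v)=v/\sqrt{1+\|v\|^2}$, set
$$Z_j=\sigma_j\sigma_j'\,\langle\psi(Y),\psi(Y')\rangle .$$

**Definition 3 (Angle rule, $B=3$).** Draw $q$ uniformly from the probability simplex on three points, and put $p_b=\frac1{20}+\frac{17}{20}q_b$. Draw the $\beta_j$ independently from $p$. Let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors with sum zero. The vectors $U_b=(H_b,e_b)\in\mathbb R^{d+2}$ sum to zero, so they are the sides of a triangle. Let $\phi_b$ be the angle opposite $U_b$, and set
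$$Z_j=\frac{\sqrt3}{p_{\beta_j}}\Big(\phi_{\beta_j}-\frac\pi3\Big).$$

**Proposition 1.** *The sign rule is $(1/4,1)$-tracing. The angle rule is $(c_0,600)$-tracing for an absolute constant $c_0>0$.*

**Remark.** A triangle has a shape, which does not change when the attacker rescales it. With two buffers, $H_1=-H_2$, so only a length and a direction remain. Theorem 4 shows that the attacker can make these uninformative.

## 4. Convergence

All proofs are in Appendix A. We make two assumptions.

**Assumption 1 (Loyal majority).** As long as no loyal worker has been evicted, each $\mathcal A_t$ contains at least $n$ loyal workers, where $r\le(1-\epsilon)n$ and $\epsilon\in(0,1)$.

**Assumption 2 (Bounded loyal messages).** Every loyal message satisfies $\|x_j^t\|\le D$ and $\|x_j^t-\mu^t\|\le\nu$, where $\nu\le2D$.

If all loyal workers report in each iteration, we can take $n=m-r$. This covers every fixed Byzantine fraction below one half. If $m\ge n+2r$, the server can instead close an iteration once $n+r$ workers have reported. Assumption 2 is an almost-sure bound, so it is stronger than the moment conditions of Yang and Li. It requires no independence between messages.

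For a $(c_0,C_0)$-tracing rule and $\delta\in(0,1)$, set
$$K=\frac4{\sqrt{c_0\epsilon}},\qquad\lambda=\frac{r\nu^2}{K^2n^2D^2},\qquad\Theta_0=C_0+\frac{2T\lambda+8C_0^2K^2r\ln(2m/\delta)}{\epsilon},\qquad\Theta=\frac{8\Theta_0}\epsilon .$$

Write $\mathbb E_t$ for expectation over the table of iteration $t$. Put $Z_j^t=0$ for $j\notin\mathcal A_t$, and let $M_t=\sum_{j\in\mathcal R}\mathbb E_tZ_j^t$.

**Lemma 1.** *In any iteration before which no loyal worker has been evicted:*

(i) $\|G^t-\mu^t\|^2\le128K^2D^2M_t$;

(ii) $\mathbb E_tZ_j^t\le(1-\epsilon/2)M_t/r+\lambda/\epsilon$ *for every loyal $j$;*

(iii) $\mathbb E_t(Z_j^t)^2\le C_0^2K^2(M_t+r\lambda)$ *for every $j$.*

Every error is therefore charged to the Byzantine workers' scores, and eviction limits the total charge.

**Theorem 1.** *Run BASGDt with the angle rule or the sign rule, under Assumptions 1 and 2. With probability at least $1-\delta$, no loyal worker is evicted and*
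$$\mathcal E_T\le C_\epsilon\Big(T\,\frac{r^2\nu^2}{n^2}+r^2D^2\ln\frac{2m}\delta\Big),$$
*where $C_\epsilon$ depends only on $\epsilon$.*

The bound depends neither on $d$ nor on the size of the Byzantine messages. Moreover, by a Chernoff bound, every buffer holds at least $n/40$ messages in every iteration, except with additional probability $4Te^{-n/160}$.

**Theorem 2.** *Suppose also that $F$ is $L$-smooth, $F\ge F^*$ and $\eta\le1/L$. Let $\chi^2=\frac1T\sum_t\|\mu^t-\nabla F(w^t)\|^2$. For fixed $\epsilon$, with probability at least $1-\delta$,*
$$\frac1T\sum_{t=0}^{T-1}\|\nabla F(w^t)\|^2\le\frac{2[F(w^0)-F^*]}{\eta T}+2\chi^2+O\Big(\frac{r^2D^2\ln(2m/\delta)}T\Big)+O\Big(\frac{r^2\nu^2}{n^2}\Big).$$

The term $\chi^2$ measures sampling noise and staleness in the loyal mean. It would be present even if the server knew $\mathcal R$.

For example, let $F$ be the average of the loyal workers' $L$-smooth objectives. Suppose their gradients have norm at most $D$ and lie within $\kappa$ of $\nabla F$. Let every loyal worker report its gradient in each iteration, with delay at most $\tau_{\max}$. Each step has length at most $\eta D$, so $\chi\le L\eta\tau_{\max}D$, and Assumption 2 holds with $\nu=\min\{2D,\kappa+2L\eta\tau_{\max}D\}$. For $\eta=1/(L\sqrt T)$, the bound becomes
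$$O\Big(\frac{L[F(w^0)-F^*]}{\sqrt T}\Big)+O\Big(\frac{D^2(\tau_{\max}^2+r^2\ln(2m/\delta))}T\Big)+O\Big(\frac{r^2\kappa^2}{m^2}\Big).$$

## 5. Lower Bounds

In this section $r<m/2$, all workers are available, and $\mu^t$ is the mean over all loyal workers.

**Definition 4 (Coarse server).** An *$\alpha$-coarse server* announces a set $\mathcal A_t$ in each iteration and partitions it into buffers of at least $\alpha m$ workers each. It sees only the buffer averages. It may be adaptive and randomized, with unlimited memory and computation.

Apart from the exponentially unlikely events noted above, BASGDt is $\frac1{80}$-coarse as long as it evicts no loyal worker. Some condition on buffer size is needed for the question to be meaningful, since otherwise a server could read the workers one at a time.

**Theorem 3.** *Consider any $\alpha$-coarse server, even one with a secret table.*

(i) *If $\nu\le D$, there is an instance on which $\mathcal E_T\ge Tr^2\nu^2/(4m^2)$ with probability at least $1/2$.*

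(ii) *If $r\ge r_0(\alpha)$, there is an instance with $\nu=0$ on which $\mathcal E_T\ge D^2\min\{T,\lfloor\alpha^3r^2/1000\rfloor\}$ with probability at least $1/4$.*

Part (i) is the standard bound and also holds with full access to the messages. Since BASGDt always has $\mathcal E_T\le4TD^2$, Theorems 1 and 3 determine the optimal error up to the logarithmic factor, for fixed $\alpha\le\frac1{80}$ and $\epsilon$.

**Theorem 4.** *Suppose that an $\alpha$-coarse server uses at most two buffers, or that its table is public. If $T\le\frac\alpha4e^{\alpha r}$, there is an instance with $\nu=0$ on which $\mathcal E_T\ge TD^2$ with probability at least $1/4$.*

Always outputting zero gives $\mathcal E_T\le TD^2$. The two-buffer attack uses very large messages, which the Byzantine model permits. It also uses the announcement of $\mathcal A_t$: secretly discarded workers would form a third class of the table.

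## 6. Conclusion

A secret, changing mapping table reduces the number of buffers needed from $2r+1$ to three. It preserves the optimal error floor and adds a cumulative cost that is quadratic in $r$. Two large buffers do not suffice, and neither does a public table.

The results are theoretical. The server needs to know $r,n,T,D$ and $\nu$, and the Byzantine set must be fixed. Our constant $c_0$ for the angle rule is extremely small, whereas the four-buffer rule has $c_0=1/4$. We leave open whether the factor $\log m$ is necessary, and whether three buffers of equal size suffice.

## Appendix A. Proof Details

We use the following bound, obtained by expanding the fourth power. If the real variables $\zeta_j$ are independent, centered and bounded by $1$ in absolute value, then
$$\mathbb E\Big\|\sum_j\zeta_jy_j\Big\|^4\le3Q^2.\tag{2}$$
Since $\sum_jy_j=0$, this applies to the sum over any random subset that includes the workers independently with a common probability.

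### A.1 Proof of Proposition 1: The Sign Rule

Let $v_j=\mathbb E[\sigma_j\psi(Y)]$. The two sign vectors are independent, so $\mathbb EZ_j=\|v_j\|^2$.

Put $W=Y-\sigma_jy_j$, and let $u$ be uniform on $[-1,1]$. Then
$$v_j=\tfrac12\mathbb E[\psi(W+y_j)-\psi(W-y_j)]=\mathbb E[\nabla\psi(W+uy_j)]\,y_j .$$
The Jacobian $\nabla\psi(v)$ is symmetric, with eigenvalues between $(1+\|v\|^2)^{-3/2}\ge1-\frac32\|v\|^2$ and $1$. Also $\mathbb E\|W+uy_j\|^2\le Q$. Hence the averaged Jacobian has eigenvalues in $[\max\{0,1-\frac32Q\},1]$, which gives (a).

Next, apply Cauchy–Schwarz, then Jensen's inequality under the measure with density $\|Y\|^2/Q$, and then (2):
$$\Big(Q\sum_j\|v_j\|^2\Big)^{1/2}\ge\sum_j\langle v_j,y_j\rangle=\mathbb E\frac{\|Y\|^2}{\sqrt{1+\|Y\|^2}}\ge\frac Q{\sqrt{1+3Q}} .$$
Thus $\sum_j\mathbb EZ_j\ge Q/(1+3Q)$, which gives (b). Property (c) follows from $|Z_j|\le\min\{1,\|Y\|\|Y'\|\}$. ∎

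### A.2 Proof of Proposition 1: Properties (a) and (c) of the Angle Rule

Fix $j$. Let $W_b=\sum_{i\ne j:\beta_i=b}y_i$ and $u_b=(W_b,e_b)$. If $j$ is placed in buffer $1$, then $\phi_1=\pi-\angle(u_2,u_3)$, and similarly for the other buffers. Averaging over $\beta_j$ gives
$$\mathbb E[Z_j\mid p,\beta_{-j}]=\sqrt3\,\big(2\pi-\angle(u_1,u_2)-\angle(u_2,u_3)-\angle(u_3,u_1)\big).$$

Let $g=(g',g'')$ be an independent standard Gaussian vector in $\mathbb R^d\times\mathbb R^2$. Call $j$ *pivotal* if the three numbers $\langle g,u_b\rangle$ have the same sign. A given pair has different signs with probability equal to its angle divided by $\pi$. The number of such pairs is $0$ if $j$ is pivotal and $2$ otherwise. Therefore
$$\mathbb E[Z_j\mid p,\beta_{-j}]=2\sqrt3\,\pi\,\Pr_g(j\text{ is pivotal}).\tag{3}$$

Fix $g'$, and put $\omega_b=\langle g',W_b\rangle$ and $s=\sum_b\omega_b=-\langle g',y_j\rangle$. Let $\theta_b=\langle g'',e_b\rangle$. The values of $g''$ that make $j$ pivotal form an equilateral triangle of height $|s|$ and area $s^2/\sqrt3$. The Gaussian density is at most $1/(2\pi)$, so (3) is at most $\mathbb Es^2=\|y_j\|^2$.

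On this triangle, $\theta_b=\ell_bs-\omega_b$ for a probability vector $\ell$. Hence
$$\tfrac12\|g''\|^2=\tfrac13\sum_b\theta_b^2\le\tfrac23\Big(s^2+\sum_b\omega_b^2\Big).$$
So (3) is at least $\mathbb E_{g'}\big[s^2\exp(-\frac23(s^2+\sum_b\omega_b^2))\big]$. Gaussian moments give $\mathbb Es^4=3\|y_j\|^4$ and $\mathbb Es^2\omega_b^2\le3\|y_j\|^2\|W_b\|^2$. By Jensen's inequality under the density $s^2/\|y_j\|^2$, (3) is at least
$$\|y_j\|^2\exp\Big(-2\|y_j\|^2-2\sum_b\|W_b\|^2\Big).$$
Given $p$, we have
$$\sum_b\mathbb E\|W_b\|^2=\|p\|^2\|y_j\|^2+(1-\|p\|^2)(Q-\|y_j\|^2)\le Q.$$
A second use of Jensen's inequality yields
$$e^{-4Q}\|y_j\|^2\le\mathbb EZ_j\le\|y_j\|^2,\tag{4}$$
which proves (a).

For (c), let $h=\sum_b\|H_b\|^2$. We have
$$\cos\phi_1=\frac{1/2-\langle H_2,H_3\rangle}{\sqrt{(1+\|H_2\|^2)(1+\|H_3\|^2)}},$$
so $|\cos\phi_1-\frac12|\le h$, and likewise for the other angles. On $[0,\pi]$ we have $|\phi-\pi/3|\le\pi|\cos\phi-\frac12|$. Thus $|Z_j|\le20\sqrt3\,\pi\min\{1,h\}$. By (2), $\mathbb Eh^2\le27Q^2$, and (c) holds with $C_0=600$. ∎

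### A.3 Proof of Proposition 1: Property (b) of the Angle Rule

For $Q\le1$, use (4). Now let $Q>1$. By (3), it suffices to bound the expected number of pivotal workers below by an absolute constant.

Put $a_j=\langle g',y_j\rangle$, and keep $\theta_b=\langle g'',e_b\rangle$. Both families sum to zero. Give each worker an independent uniform position in $[0,1)$, and divide this interval into $20$ equal *cells*. Let $\xi_i$ be the sum of the $a_j$ in cell $i$.

Send the workers in cells $1,2,3$ to buffers $1,2,3$, respectively. Let $J$ be the set of remaining workers, and label them independently according to $q$. This generates the table of Definition 3. Define
$$z_b=\xi_b+\theta_b,\qquad V_b=\langle g,U_b\rangle=z_b+\sum_{j\in J:\beta_j=b}a_j .$$
Almost surely, none of the finitely many possible values of $V_b$ is zero. Call buffer $b$ *odd* if the other two values have the same sign. Since $\sum_bV_b=0$, exactly one buffer is odd. Let $\Gamma$ be the expected number of pivotal workers in $J$.

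**Step 1: A boundary formula.** Condition on $g$ and on the contents of cells $1,2,3$. Let $\Phi_b(q_1,q_2)$ be the probability that $b$ is odd, where $q_3=1-q_1-q_2$. Differentiating the product measure and using $\sum_b\mathbf 1\{b\text{ odd}\}=1$ gives
$$\partial_1\Phi_1+\partial_2\Phi_2=\sum_{j\in J}\Big(\sum_b\Pr(b\text{ odd}\mid\beta_j=b)-1\Big)=2\sum_{j\in J}\Pr(j\text{ pivotal}).$$
For the last equality, note that three nonzero numbers contain three pairs of equal sign if all signs agree, and one such pair otherwise.

Let $P_b$ be the average of $\Phi_b$ over the edge $q_b=0$. Integrate over the simplex, which has area $1/2$. The conditional expected number of pivotal workers in $J$ equals
$$1-P_1-P_2-P_3 .\tag{5}$$
In particular, (5) is nonnegative.

To realize the edge distribution, cut $[\frac3{20},1)$ at a uniform point. Let $X$ and $X'$ be the sums of the $a_j$ on its two sides. By symmetry among the buffers,
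$$\Gamma=1-3P_*,\qquad P_*=\Pr\big((z_2+X)(z_3+X')>0\big).\tag{6}$$

**Step 2: A first lower bound.** Keep the conditioning of Step 1, and suppose that $z_3<0<z_1,z_2$. Put $Y=(X-X')/2$ and $c_b=z_b-\frac12\sum_iz_i$. The law of $Y$ is symmetric, and $X+X'=-\sum_iz_i$. On each edge, the two buffers $b,b'$ that receive $J$ therefore have values $c_b+Y$ and $c_{b'}-Y$. Since $c_3<-c_2<c_1<-c_3$,
$$P_1=\Pr(c_3<Y<-c_2),\quad P_3=\Pr(-c_2<Y<c_1),\quad P_2=\Pr(c_1<Y<-c_3).$$
These intervals are disjoint, and $-c_3=\|z\|_1/2$. So (5) is at least the conditional probability that $|X-X'|\ge\|z\|_1$. Other mixed sign patterns follow by permuting and negating. Because (5) is always nonnegative,
$$\Gamma\ge\Pr\big(z\text{ has mixed signs and }|X-X'|\ge\|z\|_1\big).\tag{7}$$

**Step 3: Three cases.** Now condition instead on $g'$ and on the unordered collection of cells, including the relative positions within each cell. The order of the cells is uniform, and is independent of $\theta$ and the cut. Put $\Sigma=\sum_i|\xi_i|$. Call the collection

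- *small* if $\Sigma<10^{-6}$;
- *monotone* if all $|\xi_i|>3$ and nineteen of the $\xi_i$ have the same sign;
- *mixed* otherwise.

*Small collections.* The event in (6) is $|V_2-V_3|<|V_1|$, where $V=(z_1,z_2+X,z_3+X')$. The variables $\theta_1\sim\mathcal N(0,1)$ and $\theta_2-\theta_3\sim\mathcal N(0,3)$ are independent. Shifting a centered Gaussian cannot increase its mass on a symmetric interval. The conditional probability of the event is thus at most
$$\Pr\big(|\theta_2-\theta_3|<|\theta_1|+10^{-6}\big)\le\tfrac13+10^{-6}.$$

*Monotone collections.* Condition also on $\theta$, on which member of the collection is cut, and on the sum $A$ of its left part. The other nineteen cells are distributed as follows. Take a uniform order and an independent uniform $k\in\{1,\dots,17\}$. The first $k$ cells go to buffer $2$, the next goes to buffer $1$, and the rest go to buffer $3$.

Let $T_k$ be the sum of the first $k$ cells. The event in (6) says that $-(A+\theta_2)$ lies between $T_k$ and $T_{k+1}+\theta_1$. If $|\theta_1|\le3$, this holds for at most two values of $k$ in each run of steps of equal sign, because every step exceeds $3$ in size. There are at most two runs of the majority sign and one exceptional step. The conditional probability is therefore at most
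$$\tfrac5{17}+\Pr(|\theta_1|>3)\le0.3 .$$

*Mixed collections.* Choose three *base* cells and one *cut* cell as follows, comparing cells by $|\xi_i|$.

- If some $|\xi_i|\le3$, take the three smallest cells as the base and the fourth smallest as the cut.
- Otherwise each sign occurs at least twice, and a majority sign occurs at least ten times. Take as the base the smallest cell of the other sign and the two smallest of the majority sign. Cut the third smallest of the majority sign.

Let $\Sigma'$ be the sum of $|\xi_i|$ over the other sixteen cells. It exceeds the corresponding sum over the base by at least $\Sigma/4$. In the second case, this uses that each sign has total mass $\Sigma/2$.

Consider the order that lists the base, then the remaining nonnegative cells, then the cut cell, then the remaining negative cells. Consider also the order with the two groups exchanged. For each relative position of the cut within the cut cell, one of these orders gives $|X-X'|\ge\Sigma'$. So with probability at least $1/(17\cdot20!)$, the base occupies cells $1,2,3$ in a prescribed order and $|X-X'|\ge\Sigma'$.

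Write $\xi=(\xi_1,\xi_2,\xi_3)$ for the base, with the smallest cell first. Put $\theta^0=(-\xi_1,\xi_1,0)$ in the first case and $\theta^0=0$ in the second. Then $\|\theta^0\|_\infty\le3$ and $\|\xi+\theta^0\|_1\le\|\xi\|_1$. Moreover, $\xi+\theta^0$ has a coordinate $b$ that is at most $0$ and a different coordinate $b'$ that is at least $0$. Consider the event
$$\theta_b<\theta_b^0,\qquad\theta_{b'}>\theta_{b'}^0,\qquad\|\theta-\theta^0\|_1<10^{-6}/4 .$$
This is a region of fixed area within a fixed bounded part of the zero-sum plane. Its probability is thus at least an absolute constant. On it, $z$ has mixed signs and $\|z\|_1\le\Sigma'$. By (7), there is an absolute constant $c_*>0$ with
$$\Gamma\ge c_*\Pr(\text{mixed}).\tag{8}$$

**Step 4: Combining the cases.** Without any conditioning, $\mathbb E\xi_1^2=\frac{19}{400}Q$, and $\mathbb E\xi_1^4\le9Q^2$ by (2). Since $Q>1$, the Paley–Zygmund inequality gives $\Pr(\text{not small})\ge10^{-4}$. By (6) and Step 3,
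$$\Gamma\ge0.1\Pr(\text{monotone})-2\Pr(\text{mixed})-3\cdot10^{-6}\ge7\cdot10^{-6}-2.1\Pr(\text{mixed}).$$
Together with (8), this gives $\Gamma\ge7\cdot10^{-6}/(1+2.1/c_*)$. ∎

### A.4 Proof of Lemma 1

We omit the index $t$. Let $n'\ge n$ be the number of loyal messages, so that $n'\le N\le2n'$. Put
$$\Delta=\|\bar x-\mu\|,\qquad s=D+\|\bar x\|,\qquad\gamma=\Big(\frac{n'\Delta}{KNs}\Big)^2 .$$
Since $\|\mu\|\le D$, we have $\Delta\le s\le2D+\Delta$. Hence $\gamma\le K^{-2}$, and
$$\|G-\mu\|^2\le\min\{\Delta,2D\}^2\le16D^2\Delta^2/s^2\le64K^2D^2\gamma.\tag{9}$$

Split $Q=Q_R+Q_L$ into its Byzantine and loyal parts. The Byzantine deviations $x_j-\bar x$ sum to $n'(\bar x-\mu)$. By (1) and Cauchy–Schwarz, $Q_R\ge\gamma$.

Each loyal deviation has norm at most $s$, and their mean square is at most $\nu^2+\Delta^2$. Since $r\le n'$, it follows that
$$Q_L\le K^{-2},\qquad Q_L\le n\lambda+\gamma .$$

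Suppose first that $Q\le\epsilon/8$. Property (a) gives $M\ge(1-\epsilon/2)Q_R$. Also $Q\le2Q_R+n\lambda$ and $n^2\lambda\le r$, so
$$Q^2\le8Q_R^2+2n^2\lambda^2\le2M+2r\lambda .$$
Property (c) now gives (iii).

Suppose instead that $Q>\epsilon/8$. Properties (a) and (b) give
$$M\ge c_0\epsilon/8-Q_L\ge K^{-2}\ge\gamma .$$
Here (iii) follows from $|Z_j|\le C_0$.

In both cases $M\ge(1-\epsilon/2)\gamma$. With (9), this proves (i).

Finally, a loyal worker has $\|y_j\|\le\sqrt\lambda+(1-\epsilon)\sqrt{\gamma/r}$, because $r\le(1-\epsilon)n'$. By (a) and convexity of the square,
$$\mathbb EZ_j\le\frac\lambda\epsilon+(1-\epsilon)\frac\gamma r\le\frac\lambda\epsilon+\Big(1-\frac\epsilon2\Big)\frac Mr .$$
This proves (ii). ∎

### A.5 Proof of Theorem 1

Stop the process after the first iteration in which a loyal worker is evicted, if there is one. Let $\bar M_t=\frac1r\sum_{i\le t}M_i$, and let $S_j^t$ be the score of $j$ after iteration $t$.

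We use the standard argument behind Freedman's inequality. Put $u=\epsilon/(8C_0^2K^2r)$. The increments $Z_j^t-\mathbb E_tZ_j^t$ are bounded by $2C_0\le1/u$, and $e^x\le1+x+x^2$ for $|x|\le1$. Hence, for either sign,
$$\exp\Big(\pm u\sum_{i\le t}(Z_j^i-\mathbb E_iZ_j^i)-u^2\sum_{i\le t}\mathbb E_i(Z_j^i)^2\Big)$$
is a supermartingale. Apply Ville's inequality, a union bound and Lemma 1(iii). With probability at least $1-\delta$, for all $j$ and $t$,
$$\Big|S_j^t-\sum_{i\le t}\mathbb E_iZ_j^i\Big|\le\frac\epsilon8(\bar M_t+T\lambda)+\frac{\ln(2m/\delta)}u .\tag{10}$$

By the eviction rule, no score ever exceeds $\Theta+C_0$. Summing (10) over $\mathcal R$ and dividing by $r$ gives
$$(1-\epsilon/8)\bar M_t\le\Theta+\Theta_0.\tag{11}$$
For a loyal worker, Lemma 1(ii), (10) and (11) give
$$S_j^t\le(1-3\epsilon/8)\bar M_t+\Theta_0\le(1-\epsilon/4)(\Theta+\Theta_0)+\Theta_0\le\Theta .$$
So no loyal worker is evicted, and the process runs for all $T$ iterations. By Lemma 1(i) and (11),
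$$\mathcal E_T\le256K^2D^2r(\Theta+\Theta_0).$$
Substituting the parameters finishes the proof. ∎

### A.6 Proof of Theorem 2

Smoothness and $\eta\le1/L$ give
$$F(w^{t+1})\le F(w^t)-\frac\eta2\|\nabla F(w^t)\|^2+\frac\eta2\|G^t-\nabla F(w^t)\|^2 .$$
Sum over $t$, use $\sum_t\|G^t-\nabla F(w^t)\|^2\le2\mathcal E_T+2T\chi^2$, and apply Theorem 1. ∎

### A.7 Proofs of Theorems 3 and 4

All messages below lie on one line, so we treat them as real numbers.

**Theorem 3(i).** Let $r$ workers always send $\nu$, and let the others send $0$. If the former are Byzantine, then $\mu^t=0$. If all workers are loyal, then $\mu^t=r\nu/m$. The server's view is the same in both cases, and the two cumulative errors add up to at least $Tr^2\nu^2/(2m^2)$. The claim therefore holds in one of the two cases.

**A common reduction.** For the remaining claims, all loyal workers always send $\mu$, which is drawn once and uniformly from $\{-D,D\}$. We choose $\mathcal R$ at random. We then specify an *ideal run*, whose observations do not depend on $\mu$, and a *good event*, determined by $\mathcal R$ and the tables. These will satisfy two conditions:

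1. The good event has probability at least $0.7$ in the ideal run.
2. Some attack can be coupled with the ideal run so that the two agree on the good event, except with probability $0.05$.

For any sequence of outputs, one of the two signs of $\mu$ gives $\mathcal E_T\ge TD^2$. So this bound holds under the attack with probability at least $0.35-0.05>1/4$. By averaging, it does so for some fixed $\mu$ and some fixed $\mathcal R$ of size at most $r$.

**Theorem 3(ii).** It suffices to treat $T\le\alpha^3r^2/1000$. Put each worker in $\mathcal R$ independently with probability $\rho=r/(2m)$. In each iteration, a Byzantine worker sends $\mu$ plus independent $\mathcal N(0,\Lambda^2)$ noise. A buffer with $k_b$ Byzantine workers then has sum $\mathcal N(N_b\mu,\Lambda^2k_b)$.

In the ideal run, its sum is $\mathcal N(0,\Lambda^2\max\{k_b,\rho N_b/2\})$. Let $E$ be the event that some buffer ever has $k_b<\rho N_b/2$. The good event is that $E$ fails and $|\mathcal R|\le r$. Condition 2 holds for large $\Lambda$.

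To verify condition 1, let $\mathcal Y$ be the ideal transcript, including the server's randomness. Let $R_j$ indicate that $j\in\mathcal R$. Changing $R_j$ affects at most one variance per iteration. In units of $\Lambda^2$, it changes from $k$ to $k'$, where $|k-k'|\le1$ and $k,k'\ge\alpha r/4$. The KL divergence between these Gaussians is at most $(k-k')^2/(2kk')\le8/(\alpha r)^2$. By independence of the $R_j$ and the chain rule,
$$I(\mathcal R;\mathcal Y)\le\sum_jI(R_j;\mathcal Y\mid R_{-j})\le m\rho\cdot\frac{8T}{(\alpha r)^2}\le\frac{\alpha r}{250}.$$
The middle step uses the law with $R_j=0$ as the reference measure. This coordinatewise treatment of adaptivity follows Arias-Castro et al. (2013).

If $\mathcal R$ were independent of $\mathcal Y$, a Chernoff bound would give
$$\Pr(E)\le(T/\alpha)e^{-\alpha r/16}\le e^{-\alpha r/32}$$
for $r\ge r_0(\alpha)$. By data processing, the probability of $E$ in the ideal run is at most
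$$\frac{I(\mathcal R;\mathcal Y)+\ln2}{\alpha r/32}\le\frac14 .$$
Also $\Pr(|\mathcal R|>r)\le e^{-r/6}\le0.05$. This proves condition 1.

**Theorem 4.** Let $\mathcal R$ be a uniform set of size $r$. The good event is that every buffer in every iteration meets $\mathcal R$. The ideal runs below do not depend on $\mathcal R$. Hence the good event fails with probability at most $(T/\alpha)(1-\alpha)^r\le1/4$, which gives condition 1.

If the table is public, one Byzantine worker in each buffer sets its sum to zero. The ideal run reports only zeros, and condition 2 holds exactly.

Now let there be at most two buffers, with a secret table. Put $k=|\mathcal R\cap\mathcal A_t|$. In each iteration, the attacker draws independent standard Gaussians $g_j$ for these $k$ workers, with average $\bar g$. It also draws $W$ with $\ln W$ uniform on $[\Lambda,2\Lambda]$. Worker $j$ sends
$$\big(1-|\mathcal A_t|/k\big)\mu+W(g_j-\bar g).$$
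The sum of all messages is then zero. If there is only one buffer, it reports zero.

If there are two, containing $k_1,k_2\ge1$ Byzantine workers, their sums are opposite. The first is distributed as
$$a+W\sqrt{k_1k_2/k}\;g,\qquad|a|\le mD,\quad g\sim\mathcal N(0,1).$$
Here $1/2\le k_1k_2/k\le r$. Removing the shift $a$ changes this law by at most $mDe^{-\Lambda}$ in total variation. Removing the factor $\sqrt{k_1k_2/k}$ translates $\ln W$, and changes the law by at most $\ln(2r)/\Lambda$. The ideal run reports $(Wg,-Wg)$. Condition 2 holds for large $\Lambda$. ∎
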